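**A SHORT CONVERGENCE PROOF FOR GENERALIZED NONLINEAR VARIATIONAL INCLUSIONS WITH RELAXED STRONGLY ACCRETIVE MAPPINGS IN BANACH SPACES**

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence and convergence theorem of Siddiqi and Ahmad for the inclusion $0\in g(x)-f(w)+A(g(x))$, $w\in T(x)$, after a necessary correction of one misprinted constant. Let $A$ be $m$-accretive, let $f,g,T$ be Lipschitz, and let $f$ be relaxed strongly accretive with respect to $T$. If the step size is at most $1$ and the constants satisfy an explicit inequality, we show that their algorithm is the Picard iteration of a single-valued contraction, in any real Banach space. We also show that the numerical condition of their corrected theorem cannot be met in a nonzero space, which settles that theorem for every step size. The hypotheses of our contraction theorem can be met.

2000 Mathematics Subject Classification: 49J40, 49J53, 47H06.

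**1. Introduction.** Variational inclusions extend variational inequalities by allowing a general monotone or accretive operator in place of a normal cone. They are commonly solved by iterating a map built from the resolvent of that operator. Hassouni and Moudafi [5] used this method in Hilbert spaces, and Ahmad and Ansari [1] applied it to a set-valued problem. Siddiqi and Ahmad [10, Theorem 4.3] treated Banach spaces whose modulus of smoothness is at most $Ct^2$. Their proof applies Alber's inequality for the duality mapping [2] twice and follows Nadler's selections [9] through a sequence of varying contraction factors. We know of no other proof of their theorem.

Here one elementary estimate, Proposition 2.2, replaces this machinery. It shows that $f\circ T$ is single-valued and bounds the forward step, with $5$ in place of the constant $64C\ge16$ of [10]. For step sizes $0<\rho\le1$, the range tacitly assumed in the estimates of [10], Banach's principle then gives convergence under a weaker inequality between the constants (Theorem 4.1 and Corollary 4.2). No smoothness or retraction hypothesis is needed in Theorem 4.1.

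The statement in [10] requires two comments. First, it prints $P=\sqrt{1-2K+64C\lambda^2}$, whereas its proof uses $P=\sqrt{1-2k+64C\delta^2}$; see [10, (4.8), (4.12)]. We adopt the latter, since the printed version, with $K=k$, is false (Example 4.5). Second, the hypothesis $P<1/2$ is then incompatible with the others. This gives a three-line proof of the theorem for all $\rho>0$ (Theorem 4.3). We do not rely on this alone: Theorem 4.1 and Corollary 4.2 make no use of the inconsistency, and they contain the satisfiable criterion on which the argument of [10] rests.

The ideas behind Proposition 2.2 have precedents. That lower semicontinuity forces a monotone mapping to be single-valued goes back to Kenderov [6]. For its consequences for set-valued variational inclusions, see Liu and Li [8] and He [4]. Liu [7] avoided smoothness in Mann iterations for Lipschitz strong pseudocontractions by applying accretivity at the next iterate, and we adapt this device to an arbitrary pair of points. For arbitrary norms on $\mathbb R^n$, Davydov et al. [3, Lemma 19(i)] obtained a comparable forward-step bound by almost everywhere differentiation. None of these results is used below.

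**2. Preliminaries and formulations.** Let $E$ be a real Banach space. We assume $E\ne\{0\}$, since in the zero space existence and convergence are trivial. Write $CB(E)$ for the nonempty closed bounded subsets of $E$, $D$ for the Hausdorff metric, and
$$J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2,\ \|j\|=\|x\|\}.$$
The modulus of smoothness of $E$ is
$$\tau_E(t)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|=t\Big\}.$$
Taking $y=2x$ gives $\tau_E(2)\ge1$. Hence
$$\tau_E(t)\le Ct^2\ \text{ for all }t>0\quad\Longrightarrow\quad 64C\ge16. \tag{2.1}$$

DEFINITION 2.1. Let $f,g:E\to E$, $T:E\to CB(E)$, and $A:E\to2^E$.

(1) $g$ is *$k$-strongly accretive*, $k>0$, if for all $x,y$ some $j\in J(x-y)$ satisfies $\langle g(x)-g(y),j\rangle\ge k\|x-y\|^2$.

(2) $f$ is *relaxed strongly accretive with respect to $T$*, with constant $\nu\ge0$, if for all $x,y$ some $j\in J(x-y)$ satisfies
$$\langle f(u)-f(v),j\rangle\le-\nu\|x-y\|^2\qquad(u\in T(x),\ v\in T(y)).$$

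(3) $A$ is *$m$-accretive* if $I+\rho A$ is onto for every $\rho>0$, and for all $x,y$ some $j\in J(x-y)$ satisfies $\langle u-v,j\rangle\ge0$ for $u\in A(x)$, $v\in A(y)$. Empty values of $A$ are allowed.

In [10, Definition 2.2], the inequalities in (1) and (2) are required for every $j$, so our results apply under those definitions too. We refer to the following hypotheses:

(i) $g$ is $k$-strongly accretive and $\delta$-Lipschitz;

(ii) $f$ is $\lambda$-Lipschitz and relaxed strongly accretive with respect to $T$, with constant $\nu\ge0$;

(iii) $D(T(x),T(y))\le\eta\|x-y\|$ for all $x,y\in E$.

PROPOSITION 2.2. *Assume* (ii) *and* (iii), *and put $L=\lambda\eta$. Then $f$ takes a single value $F(x)$ on each set $T(x)$. Moreover, for all $a,b\ge0$ and $x,y\in E$,*
$$\|a(x-y)+b(F(x)-F(y))\|^2\le(a^2-2ab\nu+5b^2L^2)\|x-y\|^2. \tag{2.2}$$

PROOF. Fix $u\in T(x)$ and $v\in T(y)$, and put $h=x-y$, $d=f(u)-f(v)$. Given $e\ne0$, let $j\in J(e)$ be the functional that Definition 2.1(2) provides for the pair $y+e,\ y$. Put $\varphi=j/\|e\|$, so that $\|\varphi\|=1$ and $\varphi(e)=\|e\|$. For every $z\in T(y+e)$,
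$$\varphi(d)=\varphi(f(u)-f(z))+\varphi(f(z)-f(v))\le\lambda\|u-z\|-\nu\|e\|.$$
Taking the infimum over $z$ and using (iii), we get
$$\varphi(d)\le L\|h-e\|-\nu\|e\|. \tag{2.3}$$

If $d\ne0$, choose $e=td$ with $t>0$. Then $\varphi(d)=\|d\|$, and letting $t\to0$ gives $\|d\|\le L\|h\|$. The case $x=y$ shows that $F$ is well defined.

Now let $h\neq0$, and choose $e$ and $N\ge0$ so that $\|e\|=\|h\|$ and $ah+bd=Ne$. The triangle inequality gives $|N-a|\le bL$. Hence $a(h-e)=(N-a)e-bd$ has norm at most $2bL\|h\|$. By (2.3),
$$aN\|h\|=a^2\varphi(h)+ab\,\varphi(d)\le(a^2+2b^2L^2-ab\nu)\|h\|.$$
Therefore $N^2=2aN-a^2+(N-a)^2\le a^2-2ab\nu+5b^2L^2$, which is (2.2). $\square$

For $m$-accretive $A$, the *generalized nonlinear variational inclusion problem* of [10] is

(GNVIP) find $x\in E$ and $w\in T(x)$ with $0\in g(x)-f(w)+A(g(x))$.

**3. Iterative algorithms.** Fix $\rho>0$ and let $R=(I+\rho A)^{-1}$ be the resolvent, which is defined on all of $E$. If $z_i\in y_i+\rho A(y_i)$ for $i=1,2$, accretivity gives $j\in J(y_1-y_2)$ with
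$$\|y_1-y_2\|^2\le\langle z_1-z_2,j\rangle\le\|z_1-z_2\|\,\|y_1-y_2\|.$$
Thus $R$ is single-valued and nonexpansive.

ALGORITHM 3.1 [10]. Starting from any $x_0\in E$ and $w_0\in T(x_0)$, set
$$x_{n+1}=x_n-g(x_n)+R\big[(1-\rho)g(x_n)+\rho f(w_n)\big],$$
and choose $w_{n+1}\in T(x_{n+1})$ with
$$\|w_{n+1}-w_n\|\le\Big(1+\frac1{n+1}\Big)D(T(x_n),T(x_{n+1})).$$

Such a choice is possible by the definition of $D$. If the two sets coincide, take $w_{n+1}=w_n$.

**4. Existence and convergence results.** We first prove the contraction theorem and then specialize it to the setting of [10].

THEOREM 4.1. *Let $E$ be a real Banach space, let $A$ be $m$-accretive, and assume* (ii) *and* (iii). *Suppose that $I-g$ is Lipschitz with constant $p\ge0$, that $0<\rho\le1$, and that*
$$\theta:=(2-\rho)p+\sqrt{(1-\rho)^2-2\rho(1-\rho)\nu+5\rho^2\lambda^2\eta^2}<1. \tag{4.1}$$
*Then there is $x^*\in E$ such that the solutions of* GNVIP *are exactly the pairs $(x^*,w)$ with $w\in T(x^*)$. The sequences of Algorithm 3.1 satisfy $\|x_n-x^*\|\le\theta^n\|x_0-x^*\|$ and $w_n\to w^*$ for some $w^*\in T(x^*)$.*

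PROOF. With $F$ as in Proposition 2.2, the algorithm reads $x_{n+1}=S(x_n)$, where
$$S=(I-g)+R\circ\Big[\big((1-\rho)I+\rho F\big)-(1-\rho)(I-g)\Big].$$
Since $R$ is nonexpansive, (2.2) with $a=1-\rho$ and $b=\rho$ shows that $S$ is $\theta$-Lipschitz. Banach's principle gives a unique fixed point $x^*$ and the stated bound. By the definition of $R$,
$$S(x)=x\iff(1-\rho)g(x)+\rho F(x)\in g(x)+\rho A(g(x))\iff0\in g(x)-F(x)+A(g(x)),$$
which identifies the solutions. Finally,
$$\|w_{n+1}-w_n\|\le2\eta\|x_{n+1}-x_n\|\le2\eta\theta^n\|x_1-x_0\|,$$
so $w_n$ converges to some $w^*$. As $\operatorname{dist}(w_n,T(x^*))\le\eta\|x_n-x^*\|\to0$ and $T(x^*)$ is closed, $w^*\in T(x^*)$. $\square$

To state the conditions of [10], given $C>0$ and $P\ge0$, write
$$\alpha=1+2\nu+64C\lambda^2\eta^2-P^2,\qquad\beta=1+\nu+P(1-2P),\qquad\gamma=1+\nu-P(1-2P).$$
Condition (4.3) of [10] is then
$$P<\tfrac12,\quad\alpha>0,\quad\beta>\sqrt{4P(1-P)\alpha},\quad|\alpha\rho-\beta|<\sqrt{\gamma^2-4P(1-P)\alpha}. \tag{4.2}$$
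Its only role there is to ensure that
$$(2-\rho)P+Q<1,\qquad Q:=\sqrt{(1-\rho)^2-2\rho(1-\rho)\nu+64C\rho^2\lambda^2\eta^2}. \tag{4.3}$$

COROLLARY 4.2. *Suppose that $\tau_E(t)\le Ct^2$ for all $t>0$, that $A$ is $m$-accretive, that* (i)–(iii) *hold, and that $0<\rho\le1$. Let $P$ be $\sqrt{1-2k+64C\delta^2}$, or any other Lipschitz constant of $I-g$. If either* (4.2) *or* (4.3) *holds, then the conclusions of Theorem 4.1 hold with $p=P$.*

PROOF. By (2.1), $64C>5$. Proposition 2.2, applied to $-g$ and $x\mapsto\{x\}$ with $a=b=1$, shows that $\sqrt{1-2k+64C\delta^2}$ is indeed a Lipschitz constant of $I-g$. Also, (4.3) implies (4.1) with $p=P$.

If (4.2) holds, then $0<\gamma\le\beta$, and squaring its last inequality gives
$$0>\alpha\rho^2-2\beta\rho+4P(1-P)=Q^2-\big(1-(2-\rho)P\big)^2.$$
Since $1-(2-\rho)P>0$, this implies (4.3). $\square$

We now obtain the theorem of Siddiqi and Ahmad, with $P$ corrected and no restriction on the step size.

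THEOREM 4.3 [10, Theorem 4.3]. *Suppose that $\tau_E(t)\le Ct^2$ for all $t>0$, that $A$ is $m$-accretive, and that* (i)–(iii) *hold. Let $\rho>0$, assume $R\circ R=R$, and assume* (4.2) *with $P=\sqrt{1-2k+64C\delta^2}$. Then* GNVIP *has a solution $(x,w)$, and the sequences of Algorithm 3.1 satisfy $x_n\to x$ and $w_n\to w$ in norm.*

PROOF. For $\rho\le1$, this is contained in Corollary 4.2. The case $\rho>1$ cannot occur, and in fact no value of $\rho$ can. Indeed, (i) gives $k\|x-y\|^2\le\delta\|x-y\|^2$ for all $x,y$, so $k\le\delta$. By (2.1),
$$P^2\ge1-2k+16k^2=\tfrac{15}{16}+\big(4k-\tfrac14\big)^2,$$
which contradicts $P<1/2$. $\square$

REMARK 4.4. The last three sentences alone prove Theorem 4.3, but they show that it is vacuous. Corollary 4.2 is not vacuous, under either natural repair of that theorem.

(1) Keep $P=\sqrt{1-2k+64C\delta^2}$ and assume (4.3) instead of (4.2). For $g=I/(64C)$ and $k=\delta=1/(64C)$, we have $P^2=1-1/(64C)<1$. So (4.3) holds when $\rho=1$ and $\lambda\eta$ is small.

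(2) Keep (4.2) and let $P$ be any Lipschitz constant of $I-g$. For $g=I$ and $P=0$, condition (4.2) reads $0<\rho<2(1+\nu)/\alpha$. So all sufficiently small step sizes are admissible, however large $\lambda\eta$ is.

The final example shows that the misprint must be corrected and that $\rho\le1$ cannot be dropped from Corollary 4.2.

EXAMPLE 4.5. Let $E=\mathbb C$, regarded as a real Hilbert space. Then $\tau_E(t)\le\sqrt{1+t^2}-1$, so we may take $C=1/2$. Put $A(z)=i\mathbb R$ for real $z$ and $A(z)=\emptyset$ otherwise. This mapping is $m$-accretive, and its resolvent $R(z)=\operatorname{Re}z$ satisfies $R\circ R=R$. For $k>0$, let
$$g(x)=k(1+i)x,\qquad f(w)=w/8,\qquad T(x)=\{16kix+8\}.$$
Then (i)–(iii) hold with $\delta=\sqrt2\,k$, $\lambda=1/8$, $\eta=16k$, and $\nu=0$. For $w\in T(x)$ we have $g(x)-f(w)=-ig(x)-1$. A solution would need $g(x)$ to be real and $-ig(x)-1$ to lie in $i\mathbb R$, which is impossible. So GNVIP has no solution.

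(1) For $k=3/4$, the printed constant $\sqrt{1-2k+64C\lambda^2}$ equals $0$. With this value of $P$, we have $\alpha=73$ and $\beta=\gamma=1$, so (4.2) holds for $\rho=1/73$. Hence the theorem as printed in [10], with $K=k$, is false.

(2) For $k=10^{-3}$, $\rho=3/2$, and the corrected $P$, the inequality $\sqrt{1+s}\le1+s/2$ gives
$$(2-\rho)P+Q=\tfrac12\sqrt{1-2k+64k^2}+\tfrac12\sqrt{1+1152k^2}\le1-\tfrac k2+304k^2<1.$$
Hence (4.3) does not guarantee a solution when $\rho>1$.
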